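# MULTISCALE ANTITHETIC SAMPLING WITH SCRAMBLED NETS: THE BEST RATE FOR A GIVEN NUMBER OF FOLDS

Claude

*Autonomous unpublished manuscript*

We estimate $I=\int_{[0,1]^d}f(x)\,dx$ by averaging $f$ over $K$ reflected copies of each of the $n$ points of a scrambled net. For $f$ with two mixed derivatives in each variable, Owen's box fold takes $K=2^d$ and has variance $O(n^{-3-2/d}(\log n)^{d-1})$. We show that reflecting the same net at several scales gives variance $O(n^{-5+2(d-1)/M}(\log n)^{d-1})$ for any integer $M\ge d$, with $K=2^{M+O(d)}$ independent of $n$.

We also show that fewer than $2^{M+1}$ reflected copies cannot guarantee a better exponent. For cyclic folds in a prime base $b\ge 2d-1$, the upper and lower exponents agree for every number of folds. Applied to Dick's scrambled nets of order $\beta$, the same construction raises the variance exponent from $2\beta+1$ to $4\beta+1-\varepsilon$ for smooth enough $f$.

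**1. Introduction.** A scrambled net gives an unbiased, equally weighted estimate of $I$. Its variance is $O(n^{-3}(\log n)^{d-1})$ when $f$ has one continuous mixed derivative in each variable ([13], Theorem 3). In general, further smoothness does not improve this rate.

Local antithetic sampling makes use of a second derivative. Haber [7] paired each point of a stratified sample with its mirror image in the stratum. Owen [13] brought this idea to scrambled nets. His box fold reflects each point in all $2^d$ ways within a box of volume about $1/n$, and his Theorem 4 bounds the variance by $O(n^{-3-2/d}(\log n)^{d-1})$ for doubly smooth $f$. The gain $2/d$ tends to zero with increasing dimension. We know of no better bound for reflections of a scrambled net, and of no lower bound.

Later work reached higher rates by other means. Dick [3] interlaces the digits of a scrambled net of dimension $\beta d$. With $\alpha$ mixed derivatives in each variable, he obtains variance $O(n^{-2\min(\alpha,\beta)-1+\varepsilon})$. Ullrich [16] attains the minimax order $n^{-2\alpha-1}$ with a random Frolov lattice, which has unequal weights on the cube. Pan [14] nearly attains it with medians of randomized nets. Chopin and Gerber [1] extend Haber's method to higher isotropic smoothness. Goda [6] studies global antithetics for deterministic nets and introduces a cyclic version in base $b$.

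This paper finds how much antithetic sampling can extract from a given scrambled net. We cut the digits of each coordinate into blocks, and let a small linear code decide which blocks to reflect together. Under the hypotheses of Owen's theorem, the variance becomes
$$O\big(n^{-5+2(d-1)/M}(\log n)^{d-1}\big),$$
where $M\ge d$ is ours to choose. The box fold is the case $M=d$. One additional fold changes the gain from $2/d$ to $4/(d+1)$. About $2^{(1+\eta)d}$ copies of each point give a gain that stays away from zero as $d\to\infty$, and $2^{O(d/\varepsilon)}$ copies give variance $O(n^{-5+\varepsilon})$.

A converse covers every list of $K$ digit reflections. It shows that $2^d$ copies are needed for any gain in the exponent, and that the box fold has the best exponent at that cost. As $K\to\infty$, the best exponent is $5-(2+o(1))(d-1)/\log_2K$.

The upper bound also improves Dick's, for the same net. His exponent stops at $2\beta+1$, while after a bounded number of folds it is $2\alpha+1-\varepsilon$ for all $\alpha\le2\beta$. Thus the dimension of the scrambled net needed for a given rate is roughly halved. These are statements about what a given net can deliver. The minimax order in [16] cannot be exceeded by any method, and our converse shows that boundedly many reflections of an ordinary net stay short of it.

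Section 2 collects facts about scrambled nets. Section 3 constructs the folds, and Section 4 works through the smallest new case. The upper bound is proved in Section 5 and the lower bound in Section 6. Section 7 discusses what remains open.

**2. Background and notation.** Fix a base $b\ge2$. The components of a point $y$ are $y^j$, with digits $y^j_{(a)}$ for $a\ge1$. We ignore the null set of points with two expansions. For a vector of nonnegative integers, $|\kappa|=\sum_j\kappa_j$. The letter $C$ denotes constants that may change from line to line.

2.1. *Scrambled nets.* An elementary interval in $[0,1)^s$ is a product of intervals $[t_jb^{-a_j},(t_j+1)b^{-a_j})$, with integers $a_j\ge0$ and $0\le t_j<b^{a_j}$. A relaxed $(\lambda,q,m,s)$-net has $n=\lambda b^m$ points, of which exactly $\lambda b^q$ lie in each elementary interval of volume $b^{q-m}$.

Throughout, $y_1,\dots,y_n$ is such a net after nested uniform scrambling [11], or after a scramble with the same variance, such as random linear scrambling [8]. Each $y_i$ is uniform on $[0,1)^s$. We keep $\lambda$ and $q$ fixed as $m\to\infty$.

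Let $P_a$ denote conditional expectation on $L^2[0,1)$ given the first $a$ digits, and let $P_{-1}=0$. Put $D_\kappa=\bigotimes_{j=1}^s(P_{\kappa_j}-P_{\kappa_j-1})$. For $F\in L^2[0,1)^s$,
$$V\Big(\frac1n\sum_{i=1}^nF(y_i)\Big)=\frac1n\sum_{\kappa\ne0}\Gamma_\kappa\|D_\kappa F\|_{L^2}^2.\tag{1}$$
See [12], or equation (13) of [13], where the scale index is our $\kappa_j-1$. The gain coefficients $\Gamma_\kappa\ge0$ do not depend on $F$, and they have two properties that we need.

(G1) If $|\kappa|\le m-q$, then $\Gamma_\kappa=0$.

(G2) If all $\kappa_j\ge1$, and no elementary interval with sides $b^{1-\kappa_j}$ holds two points of the net, then $\Gamma_\kappa=1$.

Property (G2) holds because only the diagonal terms remain in the double sum for the gain in [13], Section 5. As in Owen's theorem, we assume $\Gamma_\kappa\le G$ for all $\kappa$ and $m$. Theorem 2 of [13] supplies such a $G$ for $(\lambda,q,m,s)$-nets.

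2.2. *Interlacing.* Let $s=\beta d$ for an integer $\beta\ge1$, and divide the $s$ coordinates into $d$ consecutive groups of size $\beta$. The map $\Phi:[0,1)^s\to[0,1]^d$ places digit $a$ of the $h$th member of group $j$ at position $\beta(a-1)+h$ of coordinate $j$. It preserves measure. The points $\Phi(y_i)$ form Dick's scrambled net of order $\beta$ [3]. For ordinary nets, $\beta=1$, $s=d$ and $\Phi$ is the identity.

2.3. *Smoothness.* For an integer $\alpha\ge1$, let
$$\|f\|_{(\alpha)}=\max_{\nu\in\{0,\dots,\alpha\}^d}\|\partial^\nu f\|_{L^2[0,1]^d},$$
with weak derivatives. Following [13], we call $f$ *doubly smooth* if $\partial^\nu f$ is continuous on $[0,1]^d$ for every $\nu\in\{0,1,2\}^d$. Such an $f$ has $\|f\|_{(2)}<\infty$.

Let $\Delta$ be a product of forward differences with steps $\delta_1,\dots,\delta_R>0$ along coordinate axes, at most $\alpha$ along each axis. Write $\Delta f$ as an $R$-fold integral of a derivative of $f$. Minkowski's inequality then gives
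$$\|\Delta f\|_{L^2}\le\delta_1\cdots\delta_R\,\|f\|_{(\alpha)},\tag{2}$$
where the norm on the left is over the points at which $\Delta f$ is defined.

**3. Folds at several scales.** We treat two kinds of fold together. Each is built from a permutation $\tau$ of the digits $\{0,\dots,b-1\}$ with prime order $p$.

* For *reflections*, $b$ is arbitrary, $\tau(c)=b-1-c$ and $p=2$.
* For *rotations*, $b$ is prime, $\tau(c)=c+1\bmod b$ and $p=b$.

Rotations are a local version of Goda's $b$-adic antithetics [6]. The two kinds coincide when $b=2$.

DEFINITION 1. A *pattern* is an array $v=(v_{ja})$ over $\mathbb F_p$, with $1\le j\le s$ and $a\ge1$. The map $T_v$ applies $\tau^{v_{ja}}$ to digit $a$ of coordinate $j$. A *fold* is a nonrandom list $\mathcal V$ of $K$ patterns, which may depend on $m$. It is *linear* if it lists the values $v(z)$, $z\in\mathbb F_p^L$, of a linear map. The folded estimate is
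$$\widetilde I=\frac1{nK}\sum_{i=1}^n\sum_{v\in\mathcal V}f\big(\Phi(T_vy_i)\big).$$

Each $T_v$ preserves measure. Hence all $nK$ evaluation points are uniform, and $\widetilde I$ is unbiased. Owen's map $\mathcal R_r$, which reflects a coordinate within its interval of length $b^{-r}$, has the pattern $1_{a>r}$.

3.1. *Folding arrays.* Our folds are specified by arrays that do not depend on $n$.

DEFINITION 2. Consider vectors $g_{jt}\in\mathbb F_p^L$, for $1\le j\le s$ and $t\ge1$. They form an array of *width* $L$ and *strength* $M\ge s$ if the following holds. Whenever integers $0\le h_j\le i_j$ satisfy
$$|h|\le M-s\qquad\text{and}\qquad|h|+|i|\le2M-s,\tag{3}$$
the vectors $g_{jt}$ indexed by the pairs $(j,t)$ with $1\le t\le h_j$ or $t=i_j\ge1$ are linearly independent.

DEFINITION 3. Take such an array, let $m\ge q+M$, and put $\ell=\lfloor(m-q)/M\rfloor$. Position $a$ belongs to *block* $t\ge0$ if $t\ell<a\le(t+1)\ell$, and position $0$ is assigned to block $0$. Set $g_{j0}=0$. The *multiscale fold* consists of the $K=p^L$ patterns given by
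$$v(z)_{ja}=z\cdot g_{jt}\quad\text{for $a$ in block }t,\qquad z\in\mathbb F_p^L.$$

The fold is local, because it leaves the first $\ell$ digits unchanged. Only the $g_{jt}$ with $t\le2M-s$ enter Definition 2, so we may repeat the last of these in all later blocks. For reflections, each $T_v$ is then a finite composition of maps $\mathcal R_{t\ell}$ acting on single coordinates.

3.2. *Constructions.* A digital $(q',L,2s)$-net over $\mathbb F_p$ is given by $2s$ matrices of size $L\times L$, such that any selection of leading rows, at most $L-q'$ in total, is linearly independent. Such nets exist for every $L\ge q'$ in these cases:

* $q'=0$, when $p\ge2s-1$ (see [5, 9]);
* $q'=1$, when $p=2$ and $s=2$ (see [4, 9]);
* $q'\le c_0s$ for an absolute constant $c_0$, when $p=2$ (see [10]).

LEMMA 1. *Arrays exist with the following parameters.*

(a) $L=M=s$.

(b) $L=M=s+1$.

(c) $L=M+q'$, *for any $M\ge s$ for which a digital $(q',L,2s)$-net over $\mathbb F_p$ exists.*

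(d) $M=s+r$ *and* $L=s+\lceil r(4+2\log_2(2+s/r))\rceil$, *for $p=2$ and any integer $r\ge1$.*

PROOF. Let $e_j$ denote the unit vectors. For (a), take $g_{jt}=e_j$. Condition (3) forces $h=0$, so at most one vector is selected for each $j$.

For (b), take $g_{j1}=e_j$, and $g_{jt}=e_j+e_{s+1}$ for $t\ge2$. The vectors $g_{ji_j}$ with $i_j\ge1$ are independent modulo $e_{s+1}$. Since $|h|\le1$, at most one further vector is selected. It is some $g_{j1}$ with $i_j\ge2$, and it adds $e_{s+1}$ to the span.

Part (c) is Dick's interlacing of order two [2]. Let $g_{j,2a-1}$ and $g_{j,2a}$ be row $a$ of matrices $2j-1$ and $2j$, respectively, or zero if $a>L$. If $i_j$ is odd, the vectors selected for $j$ lie among $(i_j+1)/2$ leading rows of one matrix and $\lfloor h_j/2\rfloor$ of the other. If $i_j$ is even, these numbers are $i_j/2$ and $\lceil h_j/2\rceil$. The total over $j$ is at most $(|i|+|h|+s)/2\le M=L-q'$, so the vectors are independent.

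For (d) we use a Gilbert–Varshamov argument. Take $g_{jt}=(e_j,g'_{jt})$, with independent uniform $g'_{jt}\in\mathbb F_2^{L-s}$. A failure of Definition 2 gives sets $E_j$, not all empty, with $\sum_j\sum_{t\in E_j}g_{jt}=0$. The first $s$ components force every $E_j$ to have even size. Redefine $i_j>h_j\ge1$ as the two largest elements of $E_j$, with $i_j=h_j=0$ if $E_j$ is empty. This does not increase $h_j$ or $i_j$, so $|h|\le r$ and $|i|\le s+2r$.

There are at most $\binom{s+r}r$ choices of $h$, and then at most $2^r$ choices for the elements below the $h_j$. At most $r$ of the sets are nonempty, which leaves at most $\binom{s+2r}r$ choices of $i$. The number of candidates is therefore at most
$$2^r\binom{s+2r}r^2\le\big(2e^2(2+s/r)^2\big)^r<2^{L-s}.$$
Each has sum zero with probability $2^{s-L}$, so some choice of the $g'_{jt}$ has no failure. □

With $\beta=1$ and reflections, construction (a) is the box fold, apart from the rounding of $(m-q)/d$.

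**4. An example with eight copies.** Take $b=2$, $d=2$, $\beta=1$, $q=0$ and $n=2^{3\ell}$. Construction (b) combines three operations. The first two apply $\mathcal R_\ell$ to one coordinate at a time, and the third applies $\mathcal R_{2\ell}$ to both coordinates at once. Each point is thus paired with its mirror image in a square of side $n^{-2/3}$, and the pair is box folded in a square of side $n^{-1/3}$.

A Walsh function is a product of signs read from finitely many digits. It survives the fold exactly when two parity conditions hold: it reads an even number of digits beyond position $\ell$ in each coordinate, and an even number beyond position $2\ell$ in total.

Let $\kappa_j$ and $\mu_j$ be the last and next to last positions read in coordinate $j$. By (G1), we need only consider $\kappa_1+\kappa_2>3\ell$. If both $\kappa_j$ exceed $\ell$, then so do both $\mu_j$. If instead $\kappa_2\le\ell$, then $\kappa_1>2\ell$, and the second parity condition forces $\mu_1>2\ell$. The case $\kappa_1\le\ell$ is symmetric. So $\mu_1+\mu_2>2\ell$ always.

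Lemma 2 below shows that such terms carry an extra factor $2^{-2(\mu_1+\mu_2)}<n^{-4/3}$. The variance is therefore $O(n^{-13/3}\log n)$, compared with $O(n^{-4}\log n)$ for the box fold. Section 6 shows that $13/3$ is the best exponent with eight copies.

**5. Variance with multiscale folding.** We start with a basis in which every fold is diagonal. Let $\omega=\exp(2\pi\sqrt{-1}/p)$, and give the digits $\{0,\dots,b-1\}$ the uniform distribution. For reflections, let $\chi_r$ be the orthonormal polynomial of degree $r$ on the digits. For rotations, let $\chi_r(c)=\omega^{rc}$.

In both cases $\chi_0=1,\chi_1,\dots,\chi_{b-1}$ is an orthonormal basis, and $\chi_r\circ\tau=\omega^r\chi_r$. A positive index $r$ divisible by $p$ occurs only for reflections. It has $r\ge2$, so that $\chi_r$ is orthogonal to all linear functions of the digit.

An *index* is a finitely supported array $k=(k_{ja})$ with entries in $\{0,\dots,b-1\}$. The functions
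$$w_k(y)=\prod_{j,a}\chi_{k_{ja}}\big(y^j_{(a)}\big)$$
form an orthonormal basis of $L^2[0,1)^s$, and we write $\widehat F(k)=\int F\overline{w_k}$. They satisfy $w_k\circ T_v=\omega^{k\cdot v}w_k$, where $k\cdot v=\sum_{j,a}k_{ja}v_{ja}$.

Let $\kappa_j(k)$ be the largest $a$ with $k_{ja}\ne0$, or $0$ if there is none. If $\kappa_j\ge1$ and $p$ divides $k_{j\kappa_j}$, put $\mu_j(k)=\kappa_j$. Otherwise let $\mu_j(k)$ be the largest $a<\kappa_j$ with $k_{ja}\ne0$, or $0$ if there is none.

The operator $D_\kappa$ projects onto the span of the $w_k$ with $\kappa(k)=\kappa$. Put $F=f\circ\Phi$, and apply (1) to $K^{-1}\sum_vF\circ T_v$. This gives
$$V(\widetilde I)=\frac1n\sum_{k\ne0}\Gamma_{\kappa(k)}\,|\theta(k)|^2\,|\widehat F(k)|^2,\qquad\theta(k)=\frac1K\sum_{v\in\mathcal V}\omega^{k\cdot v}.\tag{4}$$
Since $|\theta(k)|\le1$, folding a given net never increases the variance for any $f\in L^2$.

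The next lemma bounds coefficients through finite differences in single digits, a device used in [3].

LEMMA 2. *Let $\beta<\alpha\le2\beta$ be integers, and let $F=f\circ\Phi$. For all $\kappa$ and $\mu$,*
$$\sum_{k:\ \kappa(k)=\kappa,\ \mu(k)=\mu}|\widehat F(k)|^2\le C\,b^{-2\beta|\kappa|-2(\alpha-\beta)|\mu|}\,\|f\|_{(\alpha)}^2,$$
*where $C$ depends only on $b$ and $s$.*

PROOF. We may assume that the sum is not empty. From each group of $\beta$ coordinates, choose the $\alpha-\beta$ with the largest $\mu_j$. The set $J$ of chosen coordinates satisfies $\beta\sum_{j\in J}\mu_j\ge(\alpha-\beta)|\mu|$.

Put a mark on digit $(j,\kappa_j)$ whenever $\kappa_j\ge1$, and a mark on digit $(j,\mu_j)$ whenever $j\in J$ and $\mu_j\ge1$. Each group receives at most $\alpha$ marks. A digit receives two marks only if $\mu_j=\kappa_j$.

On functions of one digit, let $\Pi_\nu$ be the orthogonal projection onto the complement of the polynomials of degree less than $\nu$. Let $\Pi$ apply $\Pi_\nu$ to each digit that has $\nu$ marks. Every $w_k$ in the sum is fixed by $\Pi$, so the sum is at most $\|\Pi F\|_{L^2}^2$.

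Let $\nabla\phi(c)=\phi(c+1)-\phi(c)$. The projection $\Pi_\nu$ vanishes on the kernel of $\nabla^\nu$. Hence $\Pi_\nu=H_\nu\nabla^\nu$ for a matrix $H_\nu$ that depends only on $b$ and $\nu$. It follows that $\|\Pi F\|_{L^2}\le C\|\nabla^*F\|_{L^2(\Omega)}$. Here $\nabla^*$ takes one difference for each mark, and $\Omega$ is the set on which each digit with $\nu$ marks is at most $b-1-\nu$.

Raising a digit in position $a$ by one, without a carry, moves $\Phi(y)$ along one axis by a fixed step of size at most $b^{\beta-\beta a}$. On $\Omega$ we therefore have $\nabla^*F=(\Delta f)\circ\Phi$, for a difference $\Delta$ as in (2). Since $\Phi$ preserves measure, (2) yields
$$\|\nabla^*F\|_{L^2(\Omega)}\le b^{2s\beta}\,b^{-\beta|\kappa|-\beta\sum_{j\in J}\mu_j}\,\|f\|_{(\alpha)}.$$
The choice of $J$ completes the proof. □

LEMMA 3. *Use a multiscale fold of strength $M$. Suppose that $\theta(k)\ne0$ and $|\kappa(k)|>m-q$. Let $i_j$ and $h_j$ be the blocks containing $\kappa_j(k)$ and $\mu_j(k)$. Then*
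$$|h|+\max(M,|i|)\ge2M-s+1.\tag{5}$$

PROOF. Let $\bar k_{jt}\in\mathbb F_p$ be the sum of the $k_{ja}$ over block $t$. Averaging over $z\in\mathbb F_p^L$ shows that $\theta(k)\ne0$ only if
$$\sum_{j}\sum_{t\ge1}\bar k_{jt}\,g_{jt}=0.$$
The coefficient $\bar k_{jt}$ is zero unless $t\le h_j$ or $t=i_j$.

Suppose that (5) fails. Then (3) holds, and independence gives $\bar k_{jt}=0$ for all $j$ and all $t\ge1$. If $i_j>h_j$ for some $j$, then $\mu_j<\kappa_j$, so $p$ does not divide $k_{j\kappa_j}$. That entry is also the only nonzero one in block $i_j\ge1$, contradicting $\bar k_{ji_j}=0$. Hence $i=h$, and
$$|\kappa|\le(|i|+s)\ell\le M\ell\le m-q,$$
contrary to assumption. □

THEOREM 1. *Let $y_1,\dots,y_n$ be a scrambled relaxed $(\lambda,q,m,s)$-net in base $b$, with $s=\beta d$ and gain coefficients at most $G$. Let $\beta<\alpha\le2\beta$ be integers. For a multiscale fold of strength $M$, and $m\ge q+M$,*
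$$V(\widetilde I)\le C^M\,\frac{(\log n)^{s-1}}{n^{2\alpha+1-2(\alpha-\beta)(s-1)/M}}\,\|f\|_{(\alpha)}^2,\tag{6}$$
*where $C$ depends only on $b$, $s$, $\lambda$, $q$ and $G$. In particular, for an ordinary scrambled net, doubly smooth $f$ and any fixed $M\ge d$,*
$$V(\widetilde I)=O\Big(\frac{(\log n)^{d-1}}{n^{5-2(d-1)/M}}\Big).$$

PROOF. Put $B=b^{2(\alpha-\beta)}\ge4$, and note that
$$\beta|\kappa|+(\alpha-\beta)|\mu|=(2\beta-\alpha)|\kappa|+(\alpha-\beta)(|\kappa|+|\mu|).$$
By (4), (G1) and Lemmas 2 and 3,
$$V(\widetilde I)\le\frac Cn\,b^{-2(2\beta-\alpha)(m-q)}\,\|f\|_{(\alpha)}^2\sum_{\kappa,\mu}B^{-|\kappa|-|\mu|}.\tag{7}$$
The sum runs over pairs with $|\kappa|\ge M\ell$ whose blocks $(i,h)$ satisfy (5).

Fix $(i,h)$. Since $\mu_j\ge\ell h_j$, the sum of $B^{-|\mu|}$ is at most $2^sB^{-\ell|h|}$. Next write $\kappa=\ell i+\eta$ with $\eta\ge0$. Then $|\eta|\ge r_0$, where $r_0=\ell\max(M-|i|,0)\le m$. The sum of $B^{-|\kappa|}$ is thus at most
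$$B^{-\ell|i|}\sum_{r\ge r_0}(r+1)^{s-1}B^{-r}\le Cm^{s-1}B^{-\ell\max(M,|i|)}.$$

At most $(r+1)^{2s}$ pairs $(i,h)$ have $|h|+\max(M,|i|)=r$. Because $\ell\ge1$, the sum in (7) is at most
$$Cm^{s-1}\sum_{r\ge2M-s+1}(r+1)^{2s}B^{-\ell r}\le Cm^{s-1}M^{2s}B^{-\ell(2M-s+1)}.$$
Finally, $\ell\ge(m-q)/M-1$ gives
$$B^{-\ell(2M-s+1)}\le B^{2M}B^{-(m-q)(2-(s-1)/M)}.$$
Substituting these bounds into (7), with $b^{m-q}=n/(\lambda b^q)$, proves (6). The last claim is the case $\beta=1$, $\alpha=2$. □

COROLLARY 1. *Reflections attain the following variances in any base. In* (a)–(c), *take $\beta=1$ and $\|f\|_{(2)}<\infty$.*

(a) *With $K=2^{d+1}$, the variance is $O(n^{-3-4/(d+1)}(\log n)^{d-1})$.*

(b) *For each $\eta>0$ there is a $\gamma>0$, independent of $d$, such that $K\le2^{(1+\eta)d+1}$ suffices for $O(n^{-3-\gamma})$.*

(c) *For $0<\varepsilon<1$, $K=2^{O(d/\varepsilon)}$ suffices for $O(n^{-5+\varepsilon})$.*

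(d) *Let $\beta<\alpha\le2\beta$ and $\|f\|_{(\alpha)}<\infty$. For each $\varepsilon>0$, a fixed $K$ suffices for $O(n^{-2\alpha-1+\varepsilon})$. If $K$ may grow, the variance can be made at most $N^{-2\alpha-1}\exp(O(\sqrt{\log N}))$, where $N=nK$.*

PROOF. Part (a) follows from Lemma 1(b).

For (b), choose $\gamma\in(0,1)$ so that $x(4+2\log_2(2+1/x))\le\eta$ for $0<x\le\gamma$. Put $r=\lfloor\gamma d\rfloor$ and use Lemma 1(d), or Lemma 1(a) if $r=0$. The width is at most $(1+\eta)d+1$, and the exponent is $3+2(r+1)/(d+r)>3+\gamma$.

For the remaining claims use Lemma 1(c), which gives $K\le2^{M+c_0s}$. Take $M=\lceil2d/\varepsilon\rceil$ in (c). In (d), take first a large fixed $M$, and then $M=\lceil\sqrt m\,\rceil$. With the latter choice, $C^M$, $K$, $\log n$ and $n^{1/M}$ are all $\exp(O(\sqrt{\log N}))$. □

**6. A lower bound for all reflection schemes.** In this section $\beta=1$ and $s=d\ge2$. Call a family of nets *separated* if, for some fixed integer $\sigma\ge0$, no elementary interval of volume $b^{-m-\sigma}$ holds two points.

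Every $(0,m,d)$-net has this property with $\sigma=0$. The first $b^m$ points of a Niederreiter sequence [9], built from irreducible polynomials $Q_1,\dots,Q_d$, have it with $\sigma=\sum_j(\deg Q_j-1)$. Indeed, suppose two of the points agree in $a_j$ leading digits of coordinate $j$, for each $j$. Their index polynomials have degree less than $m$ and are congruent modulo $\prod_jQ_j^{\lfloor a_j/\deg Q_j\rfloor}$, so they are equal once $|a|\ge m+\sigma$. Separated nets thus exist in every dimension and every prime base.

We will find one index that survives the fold and can carry a large coefficient. The first step is a divisibility argument. It uses the summation over a simplex that underlies Smolyak's formula [15].

LEMMA 4. *Let $S$ be a list with $0<|S|<p^d$. For $1\le j\le d$ and $t\ge0$, let $\phi_{jt}:S\to\{-1,p-1\}$, with $\phi_{j0}\equiv p-1$. For $\eta\in\{0,1,\dots\}^d$, put*
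$$Z(\eta)=\sum_{v\in S}\prod_{j=1}^d\phi_{j\eta_j}(v).$$
*Then for each integer $R\ge0$, some $\eta$ with $R\le|\eta|<R+d$ has $Z(\eta)\ne0$.*

PROOF. The number $Z(0)=(p-1)^d|S|$ is not divisible by $p^d$. This settles $R=0$, so let $R\ge1$. Write $1_u$ for the indicator vector of $u\subseteq\{1,\dots,d\}$. For every $\eta$, the integer
$$\sum_u(-1)^{|u|}Z(\eta+1_u)=\sum_{v\in S}\prod_{j=1}^d\big(\phi_{j\eta_j}(v)-\phi_{j,\eta_j+1}(v)\big)$$
is divisible by $p^d$.

Add these integers over $|\eta|<R$. The coefficient of $Z(\zeta)$ in the total is the sum of $(-1)^{|u|}$ over subsets $u$ of the support of $\zeta$ with $|\zeta|-|u|<R$. It is $1$ for $\zeta=0$. It is $0$ for $0<|\zeta|<R$ and for $|\zeta|\ge R+d$. If $Z$ vanished for $R\le|\zeta|<R+d$, the total would be $Z(0)$, which is a contradiction. □

LEMMA 5. *Let $L\ge d-1$ be an integer. Let $\mathcal V$ be any fold of reflections, or a linear fold of rotations, with $K<p^{L+1}$. For each integer $m_1\ge1$ there is an index $k$, with at most $L+2d$ nonzero entries and all entries less than $p$, such that $|\theta(k)|\ge1/K$, every $\kappa_j(k)\ge1$, and*
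$$m_1-d\le|\kappa(k)|\le m_1+C,\qquad|\mu(k)|\le\Big(1-\frac{d-1}L\Big)m_1+C.$$
*Here $C$ depends only on $p$, $d$ and $L$.*

PROOF. We maintain a vector $\rho$, a set $E$ of positions $(j,a)$ with $a\le\rho_j$, and a nonempty sublist $S$ of $\mathcal V$. The list $S$ consists of the patterns with prescribed values $v^*_{ja}$ on $E$. Initially $\rho=0$, $E$ is empty and $S=\mathcal V$.

Let $r_j$ be the least $r\ge1$ for which $v_{j,\rho_j+r}$ is not constant on $S$, with $r_j=\infty$ if there is none. Stop if
$$\text{(i)}\quad|S|<p^d\qquad\text{or}\qquad\text{(ii)}\quad|\rho|+\sum_jr_j\ge m_1.$$
Otherwise choose a $j$ with the least $r_j$, and increase $\rho_j$ by $r_j$. Add the new position $(j,\rho_j)$ to $E$, and prescribe there a least frequent value among those occurring in $S$.

Each step divides $|S|$ by at least $p$. This is clear for $p=2$. For a linear fold, $S$ is indexed by an affine space, on which a nonconstant entry takes all $p$ values equally often. The number $T$ of steps is therefore at most $L-d+1$.

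At each step, let $\Sigma$ be the sum of the $r_j$ over the $d-1$ coordinates not chosen. These are the $d-1$ largest values, so the step has length at most $\Sigma/(d-1)$. None of them decreases when $S$ shrinks, so $\Sigma$ is nondecreasing from step to step. If $T\ge1$, let $\Sigma^*$ be its value at the last step. The final $\rho$ satisfies
$$|\rho|\le\frac{T\Sigma^*}{d-1}\qquad\text{and}\qquad|\rho|+\Sigma^*<m_1,$$
the second because (ii) failed before the last step. Eliminating $\Sigma^*$ gives
$$|\rho|\le\frac T{T+d-1}\,m_1\le\Big(1-\frac{d-1}L\Big)m_1.\tag{8}$$
This also holds when $T=0$.

For the final $S$ and $\rho$, define $Z$ as in Lemma 4, with $\phi_{j0}=p-1$ and
$$\phi_{jt}(v)=\sum_{c=1}^{p-1}\omega^{c\,v_{j,\rho_j+t}}\in\{-1,p-1\},\qquad t\ge1.$$
There is an $\eta$ with $Z(\eta)\ne0$ and $m_1-d\le|\rho|+|\eta|\le m_1+d$. In case (i), apply Lemma 4 with $R=m_1-|\rho|$. In case (ii), we can choose $0\le\eta_j<r_j$ with $m_1-d\le|\rho|+|\eta|\le m_1$, and then every $\phi_{j\eta_j}$ is a nonzero constant on $S$.

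The indicator of $S$ on $\mathcal V$ is
$$\prod_{(j,a)\in E}\frac1p\sum_{c=0}^{p-1}\omega^{c(v_{ja}-v^*_{ja})}.$$
Expanding this product and the $\phi_{j\eta_j}$ expresses $Z(\eta)$ as a linear combination of values $\theta(k)$. Each index $k$ involved has entries less than $p$. It has a nonzero entry at $(j,\rho_j+\eta_j)$ whenever $\eta_j\ge1$, and its other nonzero entries lie in $E$. At least one of these indices has $\theta(k)\ne0$, and we fix it.

Now take each $j$ with $\eta_j=0$. Among the $p^K+1$ positions following $\rho_j$, there are $a<a'$ with $v_{ja}=v_{ja'}$ for all $v\in\mathcal V$. Set $k_{ja}=p-1$ and $k_{ja'}=1$, which does not change $\theta(k)$.

After these changes, every $j$ has
$$\max(1,\rho_j+\eta_j)\le\kappa_j\le\rho_j+\eta_j+p^K+1,\qquad\mu_j\le\rho_j+p^K.$$
Together with (8), this gives the bounds on $|\kappa|$ and $|\mu|$. There are at most $T+2d$ nonzero entries. Finally, $K\theta(k)$ is an integer when $p=2$, and $\theta(k)\in\{0,1\}$ for a linear fold. Hence $|\theta(k)|\ge1/K$. □

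LEMMA 6. *For $k$ as in Lemma 5, there is a real doubly smooth $f$, with $|\partial^\nu f|\le1$ for all $\nu\in\{0,1,2\}^d$, such that*
$$|\widehat f(k)|\ge c_1\,b^{-|\kappa(k)|-|\mu(k)|}.$$
*Here $c_1>0$ depends only on $b$, $d$ and $L$.*

PROOF. Fix a coordinate $j$, and write $\kappa=\kappa_j$, $\mu=\mu_j$ and $r=k_{j\kappa}$. Since $1\le r<p$, we have $\mu<\kappa$. The $j$th factor of $w_k$ is $w(x)=u(x)\chi_r(x_{(\kappa)})$, where $u$ depends only on the first $\mu$ digits and $\int|u|^2=1$. Also $|u|\le C$, because $u$ has at most $L+2d$ nonconstant factors.

Let $\varphi(t)=t^2(1-t)^2$, and let braces denote fractional parts. Define
$$f_j(x)=b^{-\mu}\int_0^xu(t)\varphi(\{b^\mu t\})\,dt.$$
Both $\varphi$ and $\varphi'$ vanish at $0$ and $1$. So $f_j$ is twice continuously differentiable, and $f_j$, $f_j'$ and $f_j''$ are bounded by $C$.

Put $\Psi(x)=\int_0^x\chi_r(t_{(1)})\,dt$, which vanishes at $0$ and $1$. Then $\int_0^xw=b^{1-\kappa}u(x)\Psi(\{b^{\kappa-1}x\})$. Integration by parts gives
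$$\int_0^1f_j\overline w=-b^{1-\kappa-\mu}\int_0^1\varphi(t)\,\overline{\Psi(\{b^At\})}\,dt,\qquad A=\kappa-1-\mu\ge0.\tag{9}$$

There is a constant $\xi$ with $\operatorname{Re}(\xi\Psi)>0$ on $(0,1)$. For reflections, $r=1$ and $\chi_1$ is linear with mean zero, so $\Psi$ has one sign. For rotations, $(1-\omega^r)\Psi$ is piecewise linear with value $(1-\omega^{rc})/b$ at $c/b$, and this value has positive real part for $0<c<b$.

The integrals $\int_0^1\varphi(t)\operatorname{Re}(\xi\Psi(\{b^At\}))\,dt$ are therefore positive. As $A\to\infty$ they tend to $\int\varphi\cdot\int\operatorname{Re}(\xi\Psi)>0$. Hence the last integral in (9) is bounded away from zero, uniformly in $A$.

The product $\prod_jf_j(x^j)$ now has a coefficient of the required size. Its real or imaginary part has a coefficient at least half as large in modulus. Divide that part by a constant to obtain $f$. □

THEOREM 2. *Let $d\ge2$ and $L\ge d-1$ be integers, and take a separated family of scrambled nets in $[0,1)^d$. Let $\mathcal V$ be any fold of reflections, or a linear fold of rotations, with $K<p^{L+1}$ patterns. Then some doubly smooth $f$, with $|\partial^\nu f|\le1$ for all $\nu\in\{0,1,2\}^d$, has*
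$$V(\widetilde I)\ge c_2\,n^{-5+2(d-1)/L},$$
*where $c_2>0$ depends only on $b$, $d$, $L$ and $\sigma$. Moreover, for any sequence of such folds and any positive $\delta_n\to0$, there is a single doubly smooth $f$ whose variance is not $O(\delta_nn^{-5+2(d-1)/L})$.*

PROOF. Take $k$ from Lemma 5 with $m_1=m+\sigma+2d$, and take $f$ from Lemma 6. Then $\sum_j(\kappa_j-1)\ge m+\sigma$, so (G2) gives $\Gamma_{\kappa(k)}=1$. Keeping only this term of (4), we get
$$V(\widetilde I)\ge\frac{c_1^2}{nK^2}\,b^{-2|\kappa|-2|\mu|}\ge\frac{c_2}n\,b^{-2m(2-(d-1)/L)}.$$
The first claim follows because $b^m\le n$.

For each $m$, the map $f\mapsto V(\widetilde I)^{1/2}$ is a continuous seminorm on the Banach space of doubly smooth functions. The second claim follows from the first by the uniform boundedness principle. □

Let $\gamma^*(K)$ be the supremum of the $\gamma$ for which some sequence of folds, each with at most $K$ patterns, has variance $O(n^{-\gamma})$ for every doubly smooth $f$.

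COROLLARY 2. *Take a separated family of scrambled nets with bounded gains and $d\ge2$. For reflections,*
$$\gamma^*(K)=\begin{cases}3,&1\le K<2^d,\\ 3+2/d,&2^d\le K<2^{d+1},\\ 3+4/(d+1),&2^{d+1}\le K<2^{d+2}.\end{cases}$$
*If $L=\lfloor\log_2K\rfloor\ge d+q'$, where $q'\le c_0d$ is as in Section 3.2, then*
$$5-\frac{2(d-1)}{L-q'}\le\gamma^*(K)\le5-\frac{2(d-1)}L.$$
*For linear folds of rotations in a prime base $b\ge2d-1$,*
$$\gamma^*(b^L)=5-\frac{2(d-1)}L\qquad\text{for every }L\ge d-1.$$

PROOF. Theorem 2 gives all the upper bounds on $\gamma^*$. The unfolded net attains exponent $3$, by Theorem 3 of [13]. The other lower bounds follow from Theorem 1 and parts (a)–(c) of Lemma 1. □

**7. Discussion.** The box fold is the cheapest reflection scheme that improves the exponent of a scrambled net, and it has the best exponent at its cost. Its gain fades with dimension because it uses only that minimal number of folds. With $(1+\eta)d+1$ folds the gain no longer fades, and further folds bring the exponent arbitrarily close to $5$.

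The cost in $K$ is necessarily exponential in $d$, so the method suits integrands with few important variables. Like the box fold, it is not extensible in $n$, because the block length depends on $m$. Our results are asymptotic, and we have not studied the best choice of $M$ at moderate sample sizes.

For reflections with $K\ge2^{d+2}$, the two bounds in Corollary 2 differ by $O(d)$ folds. When $d=2$ they differ by a single fold. We do not know whether the factor $(\log n)^{d-1}$ is needed by every optimal scheme, or whether (6) has the best exponent when $\beta>1$. Theorem 2 also leaves open what can be gained from unequal weights, from folds chosen after seeing the scramble, and from scrambles that do not satisfy (1).
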